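\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\0}{{\mathbf0}}
\newcommand{\1}{{\mathbf1}}
\newcommand{\NE}{\mathsf{ne}}
\newcommand{\NW}{\mathsf{nw}}
\newcommand{\SE}{\mathsf{se}}
\newcommand{\SW}{\mathsf{sw}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Prescribing the Equilibria of a Bimatrix Game\\
When One Payoff Matrix Is Given}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generic bimatrix game, the payoffs of the column player define
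a polytope whose vertices are the only candidates for equilibrium
strategies of the row player.
We ask which sets of vertices become the set of equilibrium
strategies for suitable payoffs of the row player.
For $3\times n$ games we give a complete characterization.
Equilibria with prescribed indices (including the artificial
equilibrium, of index $-1$) can be realized if and only if the
indices sum to zero and, for every cut of the polytope graph, the
index sum on either side is less than half the number of cut edges.
Integer payoffs of magnitude $O(n^2)$ are then found by one network
flow computation.
Without prescribed indices, the problem is NP-complete.
For any fixed number $d\ge4$ of rows, both versions are complete for
the existential theory of the reals, and payoffs with exponentially
many digits may be needed; for $d=4$ this holds already for dual
cyclic polytopes.
Deciding if a given number of equilibria can be reached is likewise
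NP-complete for three rows and $\ER$-complete for more.
One can always reach half the number of vertices for three rows, and
a fraction $2^{1-d}$ of it for $d$ rows.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A bimatrix game is given by two $d\times n$ payoff matrices, $A$ for
the row player and $B$ for the column player.
In a mixed Nash equilibrium, a player's probabilities have to make
the \textit{other} player indifferent.
For a generic game, $B$ alone therefore determines a finite list of
candidates for the equilibrium strategies of the row player.
They are the vertices of a $d$-dimensional best-response
polytope~$P$.
The matrix $A$ selects the equilibrium strategies from this list.

This paper studies which selections are possible.
That is, we fix $B$, let $A$ vary, and ask which sets of vertices
of~$P$ occur as the set of all equilibrium strategies, and how large
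these sets can be.

The question is suggested by the work of \citet{ITvS26} on the
maximum number of equilibria of non-square games.
They prove that for $d=3$ the set of \textit{all} vertices of $P$ can
be selected exactly when every facet of $P$ has an even number of
sides.
For other sets, they use necessary conditions on the graph of~$P$, in
particular the stable-set bound of \citet{ITvS25}.
They evaluate this bound polytope by polytope, and close the
remaining gap for $4\times5$ games by computer search.
We show what has to be added to these conditions to make them
sufficient for $d=3$, and why no comparable criterion should be
expected for $d\ge4$.

\subsection{Our results and methods}

We assume that all games are nondegenerate and that every column of
$B$ is a best response to some mixed strategy.
The vertex $\0$ of $P$ counts as an ``artificial'' equilibrium.
Each equilibrium has an \textit{index} $+1$ or $-1$.
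Giving the value $0$ to the other vertices, we obtain the
\textit{index function} of the game on the vertex set $V$ of~$P$.
Its support is the \textit{equilibrium set}.
The largest size of an equilibrium set for the given $B$ is denoted
by~$e(B)$.

Our method is to describe $A$ by one vector in $\reals^{d-1}$ for
each facet of~$P$.
A vertex is an equilibrium if the vectors of its $d$ facets surround
the origin.
This is recalled in Section~\ref{s-back}.

Section~\ref{s-any} applies to any number $d\ge3$ of rows.
We show $e(B)\ge n+1$ and $e(B)\ge2^{1-d}|V|$.
By truncating vertices, we reduce the question whether a given set is
an equilibrium set to the computation of $e(B')$ for a larger
matrix~$B'$.

In Section~\ref{s-three} we characterize the index functions of
$3\times n$ games (Theorem~\ref{t-cut}).
They are the functions $s:V\to\{-1,0,1\}$ with $s(\0)=-1$ and total
sum zero that fulfill the \textit{cut condition}: the sum of $s$ over
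any nonempty proper subset of $V$ is, in absolute value, less than
half the number of edges that leave the subset.
The reason is that the angles between the vectors of adjacent facets
form a network flow on the graph of~$P$, whose sources and sinks are
the equilibria.
With ``at most one third'' instead of ``less than half'', the
condition characterizes the games where the columns of $A$ are unit
vectors.
The theorem on even-sided facets is a special case.
Finding suitable indices for a given vertex set is NP-complete, and
so is deciding if $e(B)$ is at least a given number
(Theorem~\ref{t-np}).

In Section~\ref{s-four} we show that for every fixed $d\ge4$ all
these problems are complete for the class $\ER$, that is, as hard as
deciding if a system of polynomial inequalities has a real solution
(Theorem~\ref{t-er}).
For the dual cyclic 4-polytope, we represent equilibria as crossings
of two polygonal paths, and use the index to make these crossings
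encode an arbitrary arrangement of lines.
The following table summarizes the results.
\[
\begin{array}{l|c|c}
\hbox{given $B$} & d=3 & \hbox{fixed }d\ge4\\ \hline
\hbox{is $s$ an index function?} & \hbox{polynomial} & \ER\hbox{-complete}\\
\hbox{is $S$ an equilibrium set?} & \hbox{NP-complete} & \ER\hbox{-complete}\\
\hbox{is $e(B)\ge k$?} & \hbox{NP-complete} & \ER\hbox{-complete}\\
\hbox{digits per entry of $A$ for a given set} & O(\log n) & 2^{\Omega(n)}\hbox{ may be needed}
\end{array}
\]

\subsection{Relevance for equilibrium computation}

The algorithm \textit{lrsNash} \citep{ARSvS} finds all equilibria by
going through the vertices of~$P$.
\citet{ITvS26} justify this with special games where almost every
vertex is an equilibrium.
Our lower bound shows that for fixed $d$ and \textit{every} $B$, a
constant fraction of the vertices has to be output for some~$A$.
For three rows, the cut condition also gives a polynomial-time way to
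produce test games with prescribed equilibria and indices.

The same authors observe that their games, which are derived from
cyclic polytopes, need payoffs of high precision.
We prove a strong form of such a phenomenon for a given matrix~$B$.
There are $4\times n$ matrices $B$ of polynomial bit size for which
every integer matrix $A$ that maximizes the number of equilibria has
an entry with $2^{\Omega(\sqrt n)}$ digits (Theorem~\ref{t-digits}).
For three rows this cannot happen.

\subsection{Related work}

Games with prescribed solutions go back to \citet{BKS1950} for
zero-sum games, and to \citet{Kreps1974} for bimatrix games with a
unique equilibrium.
The index is due to \citet{Shapley1974}.
\citet{vonSchemde2005} visualizes equilibria and their indices in
dimension $d-1$ with the help of the dual polytope of~$P$.
Our Lemma~\ref{l-diagram} is a linear-algebra version of this view,
and we do not claim it as new.

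The earlier obstructions for equilibrium sets are the bound of
\citet{Keiding1997} from disjoint triangles, and the stable-set bound
and its version for facets \citep{ITvS25}.
The closest sufficient condition is the theorem on even-sided facets
by \citet{ITvS26}, which uses the unit vector games of
\citet{SvS2016}.
Our proof of the cut condition adapts the duality between colorings
and flows of planar graphs \citep{Tutte1954}.
The condition itself resembles the balanced valuations of
\citet{Jaeger1976}.

Many questions about the equilibria of a \textit{given} bimatrix game
are NP-complete \citep{GilboaZemel1989}, but for nondegenerate games
with a fixed number of rows all equilibria can be listed in
polynomial time.
Universality and $\ER$-completeness are known for equilibria of games
with three players \citep{Datta2003,SS2017}.
Our reduction starts from the theorem of \citet{Mnev1988} and
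\citet{Shor1991}, which \citet{KM1994} applied to crossing patterns
of segments.
For the number of digits we use a theorem of \citet{MM2013} that
builds on \citet{GPS1990}.

\section{Background}
\label{s-back}

Subsection~\ref{s-poly} fixes the notation for best-response
polytopes and the index; see \citet{ITvS25} for details.
Subsection~\ref{s-diagram} translates the matrix $A$ into a
configuration of vectors.

\subsection{Best-response polytopes and the index}
\label{s-poly}

Let $d\ge3$ and $[k]=\{1,\ldots,k\}$.
We write $\0$ and $\1$ for vectors of zeros and ones, and $e_i$ for
the $i$th unit vector.
Payoffs are assumed to be nonnegative, which can be achieved by
adding a constant.
For a $d\times n$ matrix $B$, let
\[
P=\{x\in\reals^d\mid x\ge\0,\ B\T x\le\1\}.
\]
The inequality $x_i\ge0$ has \textit{label} $i$, and
$(B\T x)_j\le1$ has label $d+j$.
The outer normal vector for label $k$ is called $\nu_k$, so that
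$\nu_i=-e_i$ and $\nu_{d+j}$ is the $j$th column of~$B$.
We call $B$ \textit{admissible} if $P$ is a simple polytope with
$d+n$ facets, and identify the facets with their labels.
A generic positive matrix is admissible after omitting the columns
that are never best responses.
From now on, $B$ is admissible.

Let $V$ be the vertex set of~$P$, and $K(v)$ the set of the $d$
facets that contain the vertex~$v$.
Every simple polytope with a distinguished vertex is combinatorially
equivalent to some $P$, with that vertex as~$\0$.
The matrix $B$ is obtained in polynomial time from a rational
inequality description, by an affine map followed by adding a
constant to all entries (\citealp[Prop.~2.1]{vS1999};
\citealp[Lemma~4]{ITvS25}).
We therefore often specify $P$ instead of~$B$.

Let $A$ be a $d\times n$ matrix without zero column, and let
$c_1,\ldots,c_{d+n}$ be the vectors $e_1,\ldots,e_d$ followed by the
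columns of~$A$.
With slack variables, the second best-response polytope
$\{y\ge\0\mid Ay\le\1\}$ takes the form
\[
Q=\Bigl\{\lambda\in\reals^{d+n}\Bigm|\lambda\ge\0,\
\sum_k\lambda_kc_k=\1\Bigr\}.
\]
The game $(A,B)$ is nondegenerate if and only if each point of $Q$
has at least $d$ positive components.
In that case we call $A$ an \textit{opponent} of~$B$.
A vertex $v$ of $P$ is an \textit{equilibrium vertex} if some point
of $Q$ has support $K(v)$.
This always holds for $v=\0$.
The other equilibrium vertices, scaled to probability vectors, are
the row player's strategies in the Nash equilibria, one vertex for
each equilibrium.

For an equilibrium vertex $v$, let $I=[d]\setminus K(v)$ and
$J=\{j\in[n]\mid d+j\in K(v)\}$ be the supports of the two
strategies.
The \textit{index} of $v$ is given by the square submatrices for
these supports as
\begin{equation}
\label{index}
s_A(v)=(-1)^{|I|+1}\sign(\det A_{IJ}\cdot\det B_{IJ}).
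\end{equation}
For all other vertices let $s_A(v)=0$.
An \textit{index function} of $P$ is a function $s_A$ for some
opponent~$A$, and an \textit{equilibrium set} is the support of an
index function.
The maximum size of an equilibrium set is $e(B)$, so that $e(B)-1$ is
the maximum number of Nash equilibria for the given~$B$.
For $X\subseteq V$ we write $s(X)=\sum_{v\in X}s(v)$.

\begin{proposition}[\citealp{Shapley1974}; \citealp{ITvS25}]
\label{p-index}
Every index function $s$ fulfills $s(\0)=-1$ and $s(V)=0$.
Equilibrium vertices that are adjacent in the graph of $P$ have
opposite index.
\end{proposition}

Hence an equilibrium set has even size, and is the union of two
disjoint stable sets of the graph that are equally large.
The maximum size of such a union is the \textit{stable-set bound}.

\subsection{Diagrams}
\label{s-diagram}

Given vectors $a_1,\ldots,a_{d+n}$ in $\reals^{d-1}$, we say that a
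set $K$ of labels \textit{surrounds} if the origin is in the convex
hull of $\{a_k\mid k\in K\}$.
The vectors form a \textit{diagram} if $[d]$ surrounds and no set of
fewer than $d$ labels surrounds.
They need not be distinct.
Multiplying a vector by a positive number does not change which sets
surround.

\begin{lemma}
\label{l-diagram}
Let $A$ be an opponent, let $\pi:\reals^d\to\reals^{d-1}$ be a linear
map with kernel $\reals\1$, and let $a_k=\pi(c_k)$.

(a) These vectors form a diagram, and $v$ is an equilibrium vertex if
and only if $K(v)$ surrounds.

(b) There is a sign $\kappa$ so that for every equilibrium vertex $v$
with $K(v)=\{k_1,\ldots,k_d\}$,
\begin{equation}
\label{sign}
s_A(v)=\kappa\cdot\sign\det(\nu_{k_1},\ldots,\nu_{k_d})
\cdot\sign\det(a_{k_1},\ldots,a_{k_{d-1}}).
\end{equation}

(c) Up to positive multiples, every diagram arises in this way.
\end{lemma}

\begin{proof}
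The vectors $c_k$ are nonnegative and nonzero.
For $\lambda\ge\0$ with $\lambda\ne\0$, the equation
$\sum_k\lambda_ka_k=\0$ therefore says that $\sum_k\lambda_kc_k$ is a
positive multiple of~$\1$.
So $K$ surrounds if and only if it contains the support of a point
of~$Q$.
This shows (a), and also that the game is nondegenerate whenever the
$a_k$ form a diagram.

For (b), expansion along the unit vectors gives
\[
\det(\nu_{k_1},\ldots,\nu_{k_d})\cdot\det(c_{k_1},\ldots,c_{k_d})
=(-1)^{d-|I|}\det B_{IJ}\cdot\det A_{IJ}\,,
\]
which has the sign $(-1)^{d+1}s_A(v)$.
Because $\1$ is a positive combination of $c_{k_1},\ldots,c_{k_d}$,
the second determinant on the left has the sign of
$\det(c_{k_1},\ldots,c_{k_{d-1}},\1)$.
This equals $\det(a_{k_1},\ldots,a_{k_{d-1}})$ times a nonzero factor
that depends only on~$\pi$.

For (c), the vectors $a_1,\ldots,a_d$ of a diagram form a simplex
with the origin in its interior, by Carath\'eodory's theorem.
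Scale them to have sum zero and let $\pi(e_i)=a_i$.
As the $j$th column of $A$, take a preimage of $a_{d+j}$ that is made
positive by adding a multiple of~$\1$.
\end{proof}

In constructions, the condition on sets of fewer than $d$ labels has
to be checked only for subsets of the sets $K(v)$.
Namely, the origin is then either outside the convex hull for $K(v)$
or in its interior.
This persists under a small perturbation to \textit{general
position}, where any $d-1$ vectors are linearly independent.

\section{Games with any number of rows}
\label{s-any}

We first show that every polytope has large equilibrium sets, and
then relate equilibrium sets to equilibrium numbers.
The second bound in the next proposition uses the sign-changing
argument of \citet{Wendel1962}.

\begin{proposition}
\label{p-lower}
Every admissible $d\times n$ matrix $B$ fulfills $e(B)\ge n+1$ and
$e(B)\ge2^{1-d}|V|$.
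\end{proposition}

\begin{proof}
Order the vertices by a generic linear function that is smallest
at~$\0$.
Let $v_j$ be the lowest vertex of facet $d+j$.
The one edge at $v_j$ that leaves this facet goes down, and it lies
on the other $d-1$ facets at~$v_j$.
Hence these facets have vertices below~$v_j$, and $v_1,\ldots,v_n$
are distinct.
Start with $a_1,\ldots,a_d$ as the vertices of a simplex around the
origin, and consider the $v_j$ from lowest to highest.
At $v_j$, the vectors of the other $d-1$ facets are already chosen.
Take $-a_{d+j}$ as a generic positive combination of them.
In the resulting diagram, $\0,v_1,\ldots,v_n$ are equilibrium
vertices.

For the second bound, let the $a_k$ be independent standard Gaussian
vectors, and let $E_v$ be the event that $K(v)$ surrounds.
Almost surely they are in general position.
Then $d$ of them have a unique linear dependence up to scaling, with
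all coefficients nonzero, so exactly two of their $2^d$ sign changes
surround.
Thus $\Pr(E_v)=2^{1-d}$.
Given the vectors with labels in $K(v)\cap[d]$, the events $E_v$ and
$E_\0$ are independent and have the same conditional probability.
By Jensen's inequality, $\Pr(E_v\cap E_\0)\ge\Pr(E_\0)^2$.
Conditional on $E_\0$, the vectors form a diagram whose expected
number of equilibrium vertices is therefore at least $2^{1-d}|V|$.
\end{proof}

To \textit{truncate} a vertex means to cut it off with the hyperplane
through the points at one third of the length of its $d$ edges.
This replaces the vertex by a new facet, which is a simplex.
The pieces removed at different vertices are disjoint.
The inequality in the following lemma is the known bound from
disjoint simplices \citep[Cor.~1]{ITvS25}.
What we need is the case of equality.

\begin{lemma}[Truncation Lemma]
\label{l-trunc}
Let $\0\in S\subseteq V$, and let $P'$, with matrix $B'$, be obtained
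from $P$ by truncating all vertices outside~$S$.
Then
\begin{equation}
\label{trunc}
e(B')\le|S|+2\,|V\setminus S|\,,
\end{equation}
with equality if and only if $S$ is an equilibrium set of~$P$.
If an opponent $A'$ of $B'$ attains this bound, then its $n$ columns
for the old facets form an opponent of $B$ with equilibrium set~$S$.
\end{lemma}

\begin{proof}
Let $A'$ be an opponent of $B'$, and let $A$ consist of its columns
for the old facets.
Consider a truncated vertex $v$ with new facet~$t$.
The $d$-element subsets of $K(v)\cup\{t\}$ are $K(v)$ and the label
sets of the $d$ new vertices.
The points of the polytope $Q$ for $A'$ with support in
$K(v)\cup\{t\}$ form a face, which by nondegeneracy is empty or an
edge.
So either none or exactly two of these subsets surround.
Consequently, the new facet has one equilibrium vertex if
$s_A(v)\ne0$, and none or two otherwise.
This shows (\ref{trunc}), and that equality requires $A$ to have
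equilibrium set~$S$.

Conversely, take a diagram for $S$ in general position.
For each truncated vertex $v$, let $-a_t$ be a generic positive
combination of $d-1$ of the vectors for $K(v)$.
Then the label set of one new vertex surrounds.
Since $K(v)$ does not, there is a second one.
\end{proof}

For $S=\{\0\}$, the polytope $P'$ has $|V'|=1+d(|V|-1)$ vertices.
Because $e(B')$ is even, (\ref{trunc}) gives
$e(B')\le\frac2d(|V'|-1)$.
A simple 3-polytope with $n+3$ facets has $2n+2$ vertices and $3n+3$
edges, so we obtain the following.

\begin{corollary}
\label{c-half}
Every admissible $3\times n$ matrix $B$ has $e(B)\ge\frac12|V|$.
For infinitely many $n$ there is such a matrix with
$e(B)\le\frac23(|V|-1)$.
\end{corollary}

\section{Games with three rows}
\label{s-three}

In this section, $d=3$.
Subsection~\ref{s-cut} characterizes the index functions, and
Subsection~\ref{s-examples} compares the result with the earlier
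conditions.
Subsection~\ref{s-np} treats equilibrium sets without given indices.

\subsection{The cut condition}
\label{s-cut}

For $X\subseteq V$, let $\delta(X)$ be the number of edges of $P$
with exactly one endpoint in~$X$.
A \textit{flow} assigns a number $f(u,v)=-f(v,u)$ to each directed
edge.
Its \textit{outflow} at $u$ is the sum of $f(u,v)$ over the neighbors
$v$ of~$u$.
We use the following form of the max-flow min-cut theorem
\citep{Gale1957}.
For a positive integer $h$ and $b:V\to\Z$, there is an integer flow
with $|f|\le h$ and outflow $b$ if and only if
$|b(X)|\le h\,\delta(X)$ for all $X\subseteq V$.

\begin{theorem}[Cut Condition]
\label{t-cut}
Let $B$ be an admissible $3\times n$ matrix, and let
$s:V\to\{-1,0,1\}$ with $s(\0)=-1$ and $s(V)=0$.

(a) The function $s$ is an index function if and only if
\begin{equation}
\label{cut}
2\,|s(X)|<\delta(X)
\qquad\hbox{for all $X$ with $\emptyset\ne X\subsetneq V$.}
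\end{equation}

(b) This can be decided in polynomial time.
If it holds, one can find in polynomial time an opponent $A$ with
$s_A=s$ whose entries are integers between $0$ and $9(n+1)^2$.

(c) There is an opponent $A$ with $s_A=s$ whose columns are unit
vectors if and only if $3\,|s(X)|\le\delta(X)$ for all
$X\subseteq V$.
\end{theorem}

\begin{proof}
The vectors of a diagram lie in the plane.
None of them is zero, and no two point in opposite directions.
For facets $k$ and $l$, let $\varphi(k,l)\in(-\frac12,\frac12)$ be
the angle from $a_k$ to $a_l$, measured in full turns.
If $k_1,k_2,k_3$ are the facets around the vertex $v$,
counterclockwise as seen from outside, let
\begin{equation}
\label{wind}
w(v)=\varphi(k_1,k_2)+\varphi(k_2,k_3)+\varphi(k_3,k_1).
\end{equation}
This is the winding number of the triangle $a_{k_1}a_{k_2}a_{k_3}$
around the origin.
It equals $\sign\det(a_{k_1},a_{k_2})$ if $K(v)$ surrounds, and zero
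otherwise.
The sign of $\det(\nu_{k_1},\nu_{k_2},\nu_{k_3})$ is the same at all
vertices.
By (\ref{sign}), $s_A=w$ or $s_A=-w$.

An edge between the facets $k$ and $l$ contributes $\varphi(k,l)$ to
(\ref{wind}) at one endpoint, and $\varphi(l,k)=-\varphi(k,l)$ at the
other.
These contributions are therefore a flow with outflow~$w$.
Hence $w(X)$ is a sum of $\delta(X)$ terms, each of absolute value
less than~$\frac12$.
The graph is connected, so this shows that (\ref{cut}) is necessary.

For the converse, let $m=2h+1\ge3$ be odd, and suppose first that
\begin{equation}
\label{cutm}
m\,|s(X)|\le h\,\delta(X)\qquad\hbox{for all $X\subseteq V$.}
\end{equation}
Then there is an integer flow $f$ with $|f|\le h$ and outflow $ms$.
We assign to each facet $k$ a value $\theta_k\in\Z_m$ so that
$\theta_l-\theta_k\equiv f(u,v)$ whenever $k$ is to the right and $l$
to the left of the directed edge $(u,v)$.
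This is possible because the prescribed differences add up to zero
modulo $m$ around every vertex, and these cycles generate all cycles
of the planar dual graph.
Let $a_k$ be the unit vector at angle $\theta_k/m$.
No two of these vectors are opposite, since $m$ is odd.
Because $h/m<\frac12$, we have $\varphi(k,l)=f(u,v)/m$, and thus
$w=s$.
In particular $w(\0)\ne0$, so the vectors form a diagram.
Its opponent has $s_A=\pm s$, and $s_A=s$ because both functions are
$-1$ at~$\0$.

Now let $m$ be the odd number among $3n+3$ and $3n+4$, so that
$\delta(X)\le m$.
If (\ref{cut}) holds, then for $\emptyset\ne X\subsetneq V$,
\[
2m\,|s(X)|\le m\,(\delta(X)-1)\le(m-1)\,\delta(X).
\]
This implies (\ref{cutm}) and proves (a).
It also shows that (\ref{cut}) is decided by one maximum flow
computation.

To complete (b), let $j\in\{0,\ldots,m-1\}$ with
$j\equiv2\theta_k\pmod m$.
Then $a_k$ is $(-1)^j$ times the unit vector at angle $j/(2m)$.
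Replace it by $(-1)^j(1,j)\T$.
This keeps the signs of all $2\times2$ determinants and creates no
opposite vectors, so it keeps~$w$.
The determinants are now integers of absolute value at most $m-1$.
Let
\[
\mu_1=|\det(a_2,a_3)|,\qquad
\mu_2=|\det(a_1,a_3)|,\qquad
\mu_3=|\det(a_1,a_2)|.
\]
Then $\sum_i\mu_ia_i=\0$, and we let $\pi(e_i)=\mu_ia_i$.
Each further vector $a$ of the diagram is in the cone spanned by two
of $a_1,a_2,a_3$, say by $a_1$ and~$a_2$.
By Cramer's rule, $\pi$ maps
\[
\bigl(\mu_2\,|\det(a,a_2)|,\ \mu_1\,|\det(a_1,a)|,\ 0\bigr)\T
\]
to $\mu_1\mu_2\mu_3\,a$.
We take this as the corresponding column of~$A$.
Its entries are at most $(m-1)^2\le9(n+1)^2$.

The condition in (c) is (\ref{cutm}) for $m=3$.
If it holds, the above diagram of unit vectors uses only the corners
of an equilateral triangle, which are $a_1,a_2,a_3$.
With $\pi(e_i)=a_i$, all columns of $A$ can be taken from
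$e_1,e_2,e_3$.
Conversely, for such a matrix $A$ and this map $\pi$, all angles
$\varphi$ are $0$ or $\pm\frac13$, so that $|w(X)|\le\delta(X)/3$.
\end{proof}

\subsection{Comparison with stable sets and unit vector games}
\label{s-examples}

If $X$ consists of the two ends of an edge, then $\delta(X)=4$, and
(\ref{cut}) says that they are not equilibria of the same index.
The stable-set bound is thus obtained by keeping only these cuts.

If all vertices are equilibria, then the graph is bipartite, which
means that all facets are even-sided.
Conversely, let $s$ be $+1$ and $-1$ on the two classes of a
bipartite graph, with $s(\0)=-1$.
Sending one unit along every edge from the positive to the negative
class gives outflow $3s$, so Theorem~\ref{t-cut}(c) applies.
This recovers the theorem of \citet{ITvS26}.

Larger cuts give new obstructions.
Let $P$ be the unit cube, and let $S$ consist of its four vertices
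with an even number of 1's.
No two of them are adjacent, so Proposition~\ref{p-index} permits any
two of them other than $\0$ to have index $+1$.
However, these two lie on a common square facet, whose vertex set $X$
has $s(X)=2$ and $\delta(X)=4$.
So $S$ is not an equilibrium set.

\begin{corollary}
There is an admissible $3\times7$ matrix $B'$ with stable-set bound
$12$ and $e(B')\le10$.
\end{corollary}

\begin{proof}
Truncate the four vertices of the cube outside~$S$.
By Lemma~\ref{l-trunc}, the even number $e(B')$ is less than~$12$.
Split $S$ into two pairs.
Each new triangle has a neighbor in both pairs, so each pair can be
extended by a different vertex of that triangle and remain stable.
This gives two disjoint stable sets of size six.
Because of the four triangles, there are no larger ones.
\end{proof}

Unit vector games suffice to make all vertices equilibria whenever
that is possible.
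If just two vertices have to be left out, they can already be far
from optimal.

\begin{proposition}
For every $n$ there is an admissible $3\times n$ matrix $B$ with
$e(B)\ge2n=|V|-2$, for which every opponent with unit vectors as
columns gives at most $(3n+1)/2$ equilibria.
\end{proposition}

\begin{proof}
Let $P$ be dual to the polytope obtained by stacking the tetrahedra
$\{i,i+1,i+2,i+3\}$ for $i\in[n]$.
With the facets numbered in this way, the vertices of $P$ are
$\{1,2,3\}$, $\{n+1,n+2,n+3\}$, and the $n$ pairs
\[
\{i,i+1,i+3\},\quad\{i,i+2,i+3\}\qquad(i\in[n]).
\]
Let $\0$ be a vertex in one of these pairs.
Give facet $i$ the unit vector at angle $i/5$.
Then every triple in a pair has angular gaps
$\frac15,\frac25,\frac25$, and surrounds.

With unit vectors as columns, an equilibrium vertex needs three
different vectors.
If this holds for both vertices of pair~$i$, then the facets $i+1$
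and $i+2$ have the same vector.
For $i<n$, this excludes the first vertex of pair $i+1$.
So two consecutive pairs contain at most three equilibria.
\end{proof}

Remark:
The strict inequality in (\ref{cut}) is essential.
A cubic graph has a function $s:V\to\{-1,1\}$ with
$2|s(X)|\le\delta(X)$ for all $X$ if and only if it has a
nowhere-zero 4-flow \citep{Jaeger1976}.
For the graph of $P$ this means that the facets are 4-colorable
\citep{Tutte1954}.
The 4-color theorem therefore says that every simple 3-polytope has a
function without zeros that fulfills the weak form of~(\ref{cut}).

\subsection{Equilibrium sets without given indices}
\label{s-np}

We use the following variant of a standard hardness result, and
include a proof for completeness.

\begin{lemma}
\label{l-color}
It is NP-hard to decide 3-colorability for simple plane graphs in
which every face is bounded by a cycle of length three or four, and
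some face is a triangle.
\end{lemma}

\begin{proof}
The problem is NP-hard for planar graphs \citep{GJS1976}.
We may assume that the graph is connected and, by attaching a
triangle at one node, that it has a triangular face.
Consider a face with boundary walk $u_1,\ldots,u_k$, where $k\ge3$.
Insert $k^2$ concentric cycles of length $k$, and join the $i$th node
of each cycle to the $i$th node of the previous one, starting from
the boundary walk.
Write $k=3\alpha+2\beta$ with $\beta\in\{0,1,2\}$.
Mark nodes on the innermost cycle that divide it into $\alpha$ arcs
of length three and $\beta$ arcs of length two.
Join a new central node to all unmarked nodes of that cycle.
When this is done in every face, the graph has the required form.

It suffices to show that any 3-coloring of the old graph extends.
Take the colors from $\Z_3$, and consider the differences $\pm1$ of
consecutive colors along a cycle.
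Adding $1$ to all colors gives a coloring of the next cycle with the
same differences.
If the differences before and after some node are $\varepsilon$ and
$-\varepsilon$, we can instead add $-\varepsilon$ at this node and
$\varepsilon$ at all others, which exchanges these two differences.
Hence any rearrangement of the differences can be obtained on the
innermost cycle.

The differences sum to zero in $\Z_3$, so the numbers of $+1$'s and
of $-1$'s are both congruent to $\beta$ modulo~3.
We can therefore arrange them to be equal on each arc of length
three, and opposite on each arc of length two.
Then the marked nodes have a color that no unmarked node has, and the
central node gets this color.
\end{proof}

\begin{theorem}
\label{t-np}
For admissible rational matrices $B$ with three rows, it is
NP-complete to decide if a given set $S\subseteq V$ is an equilibrium
set, and to decide if $e(B)$ is at least a given number.
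\end{theorem}

\begin{proof}
By Theorem~\ref{t-cut}, an index function is a certificate for both
problems.
By Lemma~\ref{l-trunc}, it suffices to show that the first is
NP-hard.

Let $H$ be a graph as in Lemma~\ref{l-color}.
We extend it to a triangulation~$T$.
In each quadrilateral face $u_1u_2u_3u_4$, add four triangles
$u_iu_{i+1}x_i$ with new nodes $x_i$ (subscripts are cyclic).
In the remaining octagon, insert seven concentric cycles of length
eight.
Join the $i$th node of each cycle to the nodes $i$ and $i+1$ of the
previous one, starting from the octagon, and join the innermost cycle
to a central node.
Then $T$ is a simple plane triangulation.
By Steinitz's theorem it is the graph of a simplicial polytope, which
can be computed in polynomial time \citep{DG1997}.
Let $P$ be the dual polytope, whose facets are the nodes and whose
vertices are the triangles of~$T$.
Let $S$ consist of the triangular faces of $H$ and all triangles
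$u_iu_{i+1}x_i$, and choose one of them as~$\0$.
We claim that $S$ is an equilibrium set if and only if $H$ is
3-colorable.

Suppose that a diagram has equilibrium set~$S$.
For a triangle in $S$, the three terms in (\ref{wind}) have absolute
value less than $\frac12$ and sum $\pm1$.
So they are all nonzero, with the sign of their sum.
Every edge $kl$ of $H$ is on such a triangle, and thus has a sign
$\sigma(k,l)=\sign\varphi(k,l)\in\{-1,1\}$.
Around a triangular face of $H$, these signs add up to $\pm3$.
Around a quadrilateral face, they add up to the sum of $w$ over the
four triangles $u_iu_{i+1}x_i$.
This equals $w(X)$ for the set $X$ of all triangles in that face.
It is even, and $\delta(X)=4$, so it is zero by~(\ref{cut}).
Hence $\sigma$ sums to zero modulo~3 around every face, and its
values are the differences of a 3-coloring of~$H$.

Conversely, let $H$ be colored with $\Z_3$, and give $x_i$ the color
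that is missing at $u_i$ and $u_{i+1}$.
The four differences $\sigma_i=\pm1$ around a quadrilateral have a
sum that is divisible by 3, and therefore zero.
The differences around the octagon are
$-\sigma_1,-\sigma_1,\ldots,-\sigma_4,-\sigma_4$, with sum zero as
well.
So the colors on the octagon can be represented by integers that
differ by one for consecutive nodes.
Going inwards, give each node the minimum of the integers at its two
outer neighbors.
By induction, the integers on each triangle inside the octagon differ
by at most one.
On the seventh cycle they are all equal, and the central node gets
the same value.
Modulo~3, the triangles with three different colors are now exactly
those in~$S$.
Representing the colors by the corners of an equilateral triangle
around the origin gives the required diagram.
\end{proof}

\section{Games with four or more rows}
\label{s-four}

Subsection~\ref{s-lines} states two known results on arrangements of
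lines.
In Subsection~\ref{s-cyc} we encode such arrangements as equilibrium
sets of dual cyclic polytopes.
The consequences are drawn in Subsection~\ref{s-er}.

\subsection{Sign matrices of line arrangements}
\label{s-lines}

By a \textit{sign matrix} we mean a matrix
$M\in\{-1,1\}^{p\times q}$ that has both $\1$ and $-\1$ among its
columns.
A \textit{realization} of $M$ consists of affine functions
$h_1,\ldots,h_p$ on $\reals^2$ and points $z_1,\ldots,z_q$ with
$\sign h_t(z_j)=M_{tj}$ for all $t$ and~$j$.
The zero sets of the $h_t$ are the \textit{lines} of the realization.

\begin{proposition}[\citealp{Mnev1988,Shor1991}]
\label{p-mnev}
It is $\ER$-hard to decide if a sign matrix has a realization.
\end{proposition}

This is the hardness of deciding if a simple arrangement of
pseudolines is stretchable, where the columns of $M$ record for each
cell which pseudolines it is above.
See \citet{Matousek2014} for a proof, and \citet{KM2012} for the
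formulation with sign vectors.

The \textit{span} of a set of lines is the largest distance between
two of their intersection points, divided by the smallest distance
between two distinct intersection points.

\begin{proposition}[\citealp{MM2013}]
\label{p-span}
For every $k$ there is a realizable sign matrix with $p+q=O(k)$ so
that the lines of every realization have span at least $2^{2^k}$.
\end{proposition}

Theorem~3.2 in the arXiv version of that paper gives this for
arrangements of distinct lines, with $p\le12k+37$ and $q\le33k+103$,
and without requiring the columns $\1$ and $-\1$.
To get the stated form, take one realization without vertical lines,
and negate rows so that the positive side of each line is above it.
Then add a point above all lines, a point below all lines, and at
most $p$ further points that make the rows distinct.
After that, every realization has distinct lines.

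\subsection{Equilibrium sets of dual cyclic polytopes}
\label{s-cyc}

The facets of a dual cyclic 4-polytope have a cyclic order.
By the Gale evenness condition \citep{Gale1963}, the sets $K(v)$ are
the unions of two disjoint pairs of consecutive facets.

Given a $p\times q$ sign matrix $M$, let $P$ be this polytope with
$4p+5$ \textit{red} facets followed by $6q+1$ \textit{blue} facets.
For $i\in[4p+4]$ and $k\in[6q]$, let $(i,k)$ denote the vertex on the
red facets $i,i+1$ and the blue facets $k,k+1$.
These vertices form a grid, and neighbors in the grid are adjacent
in~$P$.
Write $k=6(j-1)+\tau$ with \textit{block} $j\in[q]$ and \textit{type}
$\tau\in[6]$.
Let $S$ be the set of grid vertices given by the first two columns of
the following table, where $t\in[p]$.
The third column is used later.
\begin{equation}
\label{table}
\begin{array}{l|l|l}
\hbox{grid row }i&\hbox{types in block $j$ that belong to $S$}&\hbox{red segment}\\ \hline
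1&1,2,3,4,5,6&UD\\
2&1,6&DR\\
4t-1&1,2,4,6&RL_t\\
4t&1,2,4,6\hbox{ if }M_{tj}=-1,\quad1,3,4,6\hbox{ if }M_{tj}=1&L_tR_t\\
4t+1&1,2,4,6&R_tL\\
4t+2&1,2,4,6&LR\\
4p+3&4,5&RU\\
4p+4&1,2,3,4,5,6&UD
\end{array}
\end{equation}
We take the vertex $(1,1)$ as~$\0$.

\begin{lemma}
\label{l-forward}
If $M$ has a realization, then $S$ is an equilibrium set of~$P$.
\end{lemma}

\begin{proof}
Choose coordinates so that the point for the column $\1$ is
vertically above the point for the column $-\1$.
Then no line is vertical, and $z_j$ is above line $t$ if and only if
$M_{tj}=1$.
Apply the map $(x,y)\mapsto(1+\varepsilon x,\varepsilon^2y)$ for small
$\varepsilon>0$.
Now all $z_j$ are close to $(1,0)$, and line $t$ passes through
points $L_t$ close to $(-4,0)$ and $R_t$ close to $(4,0)$.
Let
\[
U=(0,5),\qquad D=(0,-5),\qquad L=(-4,1),\qquad R=(4,1),
\]
and name the corners of the box $[-2,2]\times[-4,4]$ by their compass
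directions $\NW,\NE,\SW,\SE$.
We assign points to the facets, in their order, as follows:
\[
\begin{array}{ll}
\hbox{red:}&U,\,D,\,R,\ \ (L_t,\,R_t,\,L,\,R)\hbox{ for }t=1,\ldots,p,\ \ U,\,D,\\[.5ex]
\hbox{blue:}&(\SE,\,\NW,\,z_j,\,\SW,\,\NE,\,\NW)\hbox{ for }j=1,\ldots,q,\ \ \SE\,.
\end{array}
\]
The picture shows the two resulting paths for $\varepsilon\to0$, with
the blue path drawn thick.
\[
\begin{tikzpicture}[xscale=.8,yscale=.48]
\draw[blue,very thick] (2,-4)--(-2,4)--(1,0)--(-2,-4)--(2,4)--(-2,4);
\draw[red] (0,5)--(0,-5)--(4,1)--(-4,0)--(4,0)--(-4,1)--(4,1)--cycle;
\node[above] at (0,5) {$U$};
\node[below] at (0,-5) {$D$};
\node[left] at (-4,1.1) {$L$};
\node[right] at (4,1.1) {$R$};
\node[left] at (-4,-.1) {$L_t$};
\node[right] at (4,-.1) {$R_t$};
\node[left] at (-2,4) {$\NW$};
\node[right] at (2,4) {$\NE$};
\node[left] at (-2,-4) {$\SW$};
\node[right] at (2,-4) {$\SE$};
\node[below right] at (1,0) {$z_j$};
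\end{tikzpicture}
\]
A facet with point $(x,y)$ gets the vector $(x,y,1)\T$ if it is red,
and $-(x,y,1)\T$ if it is blue.
Then a set of facets surrounds if and only if the convex hull of its
red points meets the convex hull of its blue points.

Consider first a vertex outside the grid.
If neither of its two pairs consists of two blue facets, then its
only possible blue point is $\SE=(2,-4)$, whereas all red points have
$x-y\le5$.
Otherwise it has at most one red point, which is outside the box,
whereas all blue points are in the box.
In neither case does its label set surround.

The label set of $(i,k)$ surrounds if and only if the $i$th red
segment meets the $k$th blue segment.
Every red segment passes through the box and has both ends outside
it, and its line contains no blue point.
So no three of the four labels surround, and the segments meet if and
only if the line of the red segment separates the ends of the blue
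one.
Among the blue points, the line $UD$ separates $\NW,\SW$ from the
rest.
The line $DR$ separates off $\SE$, and $RU$ separates off~$\NE$.
The lines $RL_t$, $R_tL$, and $LR$ have exactly $\NW$ and $\NE$ above
them.
The line $L_tR_t$ has in addition those $z_j$ above it with
$M_{tj}=1$.
This gives the types in~(\ref{table}).
A perturbation to general position yields a diagram with equilibrium
set~$S$.
\end{proof}

For the converse, the difficulty is that two segments can miss each
other in several ways.
We avoid this case distinction by first determining the indices.
Let $S_1$ consist of grid row~1 and the vertices in $S$ of types
$1,2,6$ in the rows $2,\ldots,4p+2$, and let $S_2=S\setminus S_1$.
Define
\begin{equation}
\label{sM}
s(i,k)=\begin{cases}
-(-1)^{i+k}&\hbox{if }(i,k)\in S_1\,,\\
\phantom{-}(-1)^{i+k}&\hbox{if }(i,k)\in S_2\,,
\end{cases}
\end{equation}
and $s=0$ outside~$S$.

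\begin{lemma}
\label{l-back}
If an opponent $A$ has equilibrium set $S$, then $s_A=s$, and $M$ has
a realization.
If the entries of $A$ are integers that are at most $C$, then there
is a realization whose functions $h_t$ have integer coefficients of
absolute value $O(C^4)$.
\end{lemma}

\begin{proof}
The set $S_1$ is connected in the grid: its vertices of types 1 and 6
form vertical paths that start in row~1, and those of type~2 are next
to them.
Similarly, $S_2$ is connected: it contains row $4p+4$, the vertices
of type~4 form vertical paths from row~3 to that row, and those of
types 3 and~5 are next to them.
By Proposition~\ref{p-index}, $s_A(i,k)(-1)^{i+k}$ is therefore
constant on $S_1$ and constant on~$S_2$.
On $S_1$ it is $-1$ because $(1,1)=\0$.

We compute the sum of $(-1)^{i+k}$ over~$S$.
The sum of $(-1)^k$ over the types $1,2,4,6$ of a block is~$2$.
For each other list of types in (\ref{table}) it is zero.
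So in block $j$, the rows $4t-1,\ldots,4t+2$ together contribute $0$
if $M_{tj}=-1$, and $-2$ if $M_{tj}=1$.
Since $M$ has positive entries, the total is not zero.
On the other hand, $s_A(S)=0$.
Hence the two constants differ, and $s_A=s$.

Take the diagram of $A$ for
$\pi(x)=(x_1-x_4,\,x_2-x_4,\,x_3-x_4)\T$.
Call its red vectors $r_i$ and its blue vectors~$b_k$.
List the facets of $(i,k)$ in the order red $i$, red $i+1$, blue $k$,
blue $k+1$.
The determinant of their normal vectors has the same sign throughout
the grid.
Namely, moving along an edge of a simple polytope replaces one normal
vector and reverses the sign, and one transposition then restores the
order.
By (\ref{sign}), there is a fixed sign $\eta$ so that for all
$(i,k)\in S$,
\begin{equation}
\label{sides}
\sign\det(r_i,r_{i+1},b_k)=-\eta\,s(i,k),\qquad
\sign\det(r_i,r_{i+1},b_{k+1})=\eta\,s(i,k).
\end{equation}
The second equation follows from the first because the four vectors
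have a linear dependence with positive coefficients.

Define linear functions on $\reals^3$ by
\[
g_0(b)=\eta\det(r_1,r_2,b),\qquad
g_t(b)=\eta\det(r_{4t},r_{4t+1},b)\quad\hbox{for }t\in[p].
\]
Let $j\in[q]$ and $k=6j-3$, which has type~3.
We have $(1,k)\in S_1$ and $s(1,k)=-1$, so $g_0(b_k)>0$ by
(\ref{sides}).
If $M_{tj}=1$, then $(4t,k)\in S_2$ and $s(4t,k)=-1$, so
$g_t(b_k)>0$.
If $M_{tj}=-1$, then $(4t,k-1)\in S_1$ and $s(4t,k-1)=-1$, so
$g_t(b_k)<0$ by the second equation in~(\ref{sides}).
Hence the points $z_j=b_{6j-3}/g_0(b_{6j-3})$ and the restrictions of
$g_1,\ldots,g_p$ to the plane $g_0=1$ realize~$M$.

For integer $A$, the functions $g_t$ have integer coefficients of
absolute value at most $2C^2$.
Use the equation $g_0=1$ to eliminate one coordinate, and clear the
denominator with a positive factor.
This gives coefficients of absolute value $O(C^4)$.
\end{proof}

\subsection{Complexity and precision}
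\label{s-er}

To pass from four to $d$ rows, let $\hat P=P\times[0,1]^{d-4}$.
Its matrix $\hat B$ is block diagonal, with $B$ and an identity
matrix as blocks.
We identify $P$ with the face $P\times\{\0\}$, and extend $s$ by
zeros.

\begin{lemma}
\label{l-lift}
Lemmas \ref{l-forward} and \ref{l-back} hold with $\hat P$ in place
of~$P$.
\end{lemma}

\begin{proof}
Let $A$ be an opponent of $B$ with equilibrium set~$S$.
Append $d-4$ copies of its first column, and then $d-4$ zero rows.
The slack variables of the new rows are always~$1$.
So the new game is nondegenerate, and its equilibrium vertices are on
the face~$P$.
There no new column is a best response, so they form the set~$S$.

Conversely, let $\hat A$ be an opponent of $\hat B$ with equilibrium
set $S$, and let $A$ be its upper left $4\times n$ submatrix.
For $v\in S$, the supports $I$ and $J$ belong to this submatrix.
Hence $\1\in\reals^4$ is a positive combination of the four vectors
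$c_k$ for $A$ that belong to the facets of $P$ at~$v$, and
(\ref{index}) has the same value for $A$ and for~$\hat A$.
The proof of (\ref{sign}) therefore applies to $s_{\hat A}$ on $S$
and the vectors in $\reals^3$ obtained from~$A$.
The proof of Lemma~\ref{l-back} uses only these facts and
Proposition~\ref{p-index}, which holds for $s_{\hat A}$.
\end{proof}

\begin{theorem}
\label{t-er}
Let $d\ge4$ be fixed.
For admissible rational matrices $B$ with $d$ rows, it is
$\ER$-complete to decide

(a) if a given function is an index function,

(b) if a given set of vertices is an equilibrium set,

(c) if $e(B)$ is at least a given number.

\noindent
For $d=4$, problems (a) and (b) are $\ER$-complete already when $P$
is a dual cyclic polytope.
\end{theorem}

\begin{proof}
For fixed $d$, the vertices of $P$ can be listed in polynomial time.
By Lemma~\ref{l-diagram} and perturbation, each problem asks for a
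diagram in general position.
Whether $K(v)$ surrounds, and with which index, depends on the signs
of determinants of fixed size.
This gives an existential formula of polynomial length, where in (c)
the equilibrium vertices are counted with additional 0--1 variables.

The polytope, the set $S$, and the function $s$ are computed from $M$
in polynomial time.
So (a) and (b) are $\ER$-hard by Proposition~\ref{p-mnev} and Lemmas
\ref{l-forward}--\ref{l-lift}.
Lemma~\ref{l-trunc} reduces (b) to~(c).
\end{proof}

Every equilibrium set has an integer opponent, obtained by a rational
perturbation and scaling.
In contrast to Theorem~\ref{t-cut}(b), its entries may have to be
very large.

\begin{theorem}
\label{t-digits}
For every fixed $d\ge4$ there is some $\gamma>0$ so that each of the
following holds for infinitely many~$n$, with admissible $d\times n$
matrices $B$ of bit size polynomial in~$n$.

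(a) There are a matrix $B$ and an equilibrium set $S$ so that every
integer opponent with equilibrium set $S$ has an entry with at least
$2^{\gamma n}$ binary digits.
For $d=4$, the polytope $P$ is dual cyclic.

(b) There is a matrix $B$ so that every integer opponent with $e(B)$
equilibria has an entry with at least $2^{\gamma\sqrt n}$ binary
digits.
\end{theorem}

\begin{proof}
Apply the construction to the sign matrix in
Proposition~\ref{p-span}, which gives $n=O(k)$.
By Lemmas \ref{l-forward} and~\ref{l-lift}, $S$ is an equilibrium set.
Let $C$ be the largest entry of an integer opponent with this
equilibrium set.
By Lemmas \ref{l-back} and~\ref{l-lift}, some realization has
integer coefficients bounded by a polynomial in~$C$.
The same then holds for the numerators and denominators of the
coordinates of its intersection points, and hence for its span.
Therefore $\log C=\Omega(2^k)$.
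For bounded $n$ there are only finitely many of these instances, so
$n$ tends to infinity with~$k$.
This proves~(a).

For (b), truncate all vertices outside~$S$.
The polytope $\hat P$ has $O(k^2)$ vertices, so the new matrix has
$O(k^2)$ columns.
By Lemma~\ref{l-trunc}, every opponent with the maximum number of
equilibria contains an opponent as in (a) as a submatrix.
\end{proof}

\subsection{Discussion}

The difference between three and four rows has a simple source.
For three rows, the vectors of a diagram are described by angles, and
once the indices are given, the conditions on these angles are
linear.
For four rows, the conditions are as general as those on points and
lines in the plane.
Unless $\mathrm{NP}=\ER$, no refinement of the stable-set condition
that can be verified in polynomial time, even with the help of a
certificate, characterizes equilibrium sets for $d\ge4$.

Our results concern a given matrix~$B$.
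They do not determine the maximum of $e(B)$ over all $d\times n$
matrices, which is the subject of the conjectures of \citet{ITvS26}.
We have also not determined the minimum.
For three rows, Corollary~\ref{c-half} places the lower limit of
$\min_Be(B)/|V|$ for growing $n$ between $\frac12$ and $\frac23$.
By Theorem~\ref{t-cut}, finding its value is now a question about
cuts in planar cubic graphs.

\addcontentsline{toc}{section}{References}
\small
\begin{thebibliography}{99}

\bibitem[Avis et~al.(2010)]{ARSvS}
Avis, D., G.~D. Rosenberg, R. Savani, and B. von Stengel (2010).
Enumeration of Nash equilibria for two-player games.
\textit{Economic Theory} 42, 9--37.

\bibitem[Bohnenblust et~al.(1950)]{BKS1950}
Bohnenblust, H.~F., S. Karlin, and L.~S. Shapley (1950).
Solutions of discrete, two-person games.
In: \textit{Contributions to the Theory of Games I}, Princeton
University Press, 51--72.

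\bibitem[Das and Goodrich(1997)]{DG1997}
Das, G. and M.~T. Goodrich (1997).
On the complexity of optimization problems for 3-dimensional convex
polyhedra and decision trees.
\textit{Computational Geometry} 8, 123--137.

\bibitem[Datta(2003)]{Datta2003}
Datta, R.~S. (2003).
Universality of Nash equilibria.
\textit{Mathematics of Operations Research} 28, 424--432.

\bibitem[Gale(1957)]{Gale1957}
Gale, D. (1957).
A theorem on flows in networks.
\textit{Pacific Journal of Mathematics} 7, 1073--1082.

\bibitem[Gale(1963)]{Gale1963}
Gale, D. (1963).
Neighborly and cyclic polytopes.
In: \textit{Convexity}, Proceedings of Symposia in Pure Mathematics 7,
225--232.

\bibitem[Garey et~al.(1976)]{GJS1976}
Garey, M.~R., D.~S. Johnson, and L. Stockmeyer (1976).
Some simplified NP-complete graph problems.
\textit{Theoretical Computer Science} 1, 237--267.

\bibitem[Gilboa and Zemel(1989)]{GilboaZemel1989}
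Gilboa, I. and E. Zemel (1989).
Nash and correlated equilibria: Some complexity considerations.
\textit{Games and Economic Behavior} 1, 80--93.

\bibitem[Goodman et~al.(1990)]{GPS1990}
Goodman, J.~E., R. Pollack, and B. Sturmfels (1990).
The intrinsic spread of a configuration in $\reals^d$.
\textit{Journal of the American Mathematical Society} 3, 639--651.

\bibitem[Ickstadt, Theobald, and von Stengel(2025)]{ITvS25}
Ickstadt, C., T. Theobald, and B. von Stengel (2025).
A stable-set bound and maximal numbers of Nash equilibria in bimatrix
games. arXiv:2411.12385.

\bibitem[Ickstadt, Theobald, and von Stengel(2026)]{ITvS26}
Ickstadt, C., T. Theobald, and B. von Stengel (2026).
Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878.

\bibitem[Jaeger(1976)]{Jaeger1976}
Jaeger, F. (1976).
Balanced valuations and flows in multigraphs.
\textit{Proceedings of the American Mathematical Society} 55, 237--242.

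\bibitem[Kang and M\"uller(2012)]{KM2012}
Kang, R.~J. and T. M\"uller (2012).
Sphere and dot product representations of graphs.
\textit{Discrete and Computational Geometry} 47, 548--568.

\bibitem[Keiding(1997)]{Keiding1997}
Keiding, H. (1997).
On the maximal number of Nash equilibria in an $n\times n$ bimatrix
game. \textit{Games and Economic Behavior} 21, 148--160.

\bibitem[Kratochv\'{\i}l and Matou\v{s}ek(1994)]{KM1994}
Kratochv\'{\i}l, J. and J. Matou\v{s}ek (1994).
Intersection graphs of segments.
\textit{Journal of Combinatorial Theory, Series B} 62, 289--315.

\bibitem[Kreps(1974)]{Kreps1974}
Kreps, V.~L. (1974).
Bimatrix games with unique equilibrium points.
\textit{International Journal of Game Theory} 3, 115--118.

\bibitem[Matou\v{s}ek(2014)]{Matousek2014}
Matou\v{s}ek, J. (2014).
Intersection graphs of segments and $\ER$. arXiv:1406.2636.

\bibitem[McDiarmid and M\"uller(2013)]{MM2013}
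McDiarmid, C. and T. M\"uller (2013).
Integer realizations of disk and segment graphs.
\textit{Journal of Combinatorial Theory, Series B} 103, 114--143.
arXiv:1111.2931.

\bibitem[Mn\"ev(1988)]{Mnev1988}
Mn\"ev, N.~E. (1988).
The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties.
In: \textit{Topology and Geometry -- Rohlin Seminar}, Lecture Notes in
Mathematics 1346, 527--543.

\bibitem[Savani and von Stengel(2016)]{SvS2016}
Savani, R. and B. von Stengel (2016).
Unit vector games.
\textit{International Journal of Economic Theory} 12, 7--27.

\bibitem[Schaefer and \v{S}tefankovi\v{c}(2017)]{SS2017}
Schaefer, M. and D. \v{S}tefankovi\v{c} (2017).
Fixed points, Nash equilibria, and the existential theory of the
reals. \textit{Theory of Computing Systems} 60, 172--193.

\bibitem[Shapley(1974)]{Shapley1974}
Shapley, L.~S. (1974).
A note on the Lemke--Howson algorithm.
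\textit{Mathematical Programming Study} 1, 175--189.

\bibitem[Shor(1991)]{Shor1991}
Shor, P.~W. (1991).
Stretchability of pseudolines is NP-hard.
In: \textit{Applied Geometry and Discrete Mathematics}, DIMACS Series
4, 531--554.

\bibitem[Tutte(1954)]{Tutte1954}
Tutte, W.~T. (1954).
A contribution to the theory of chromatic polynomials.
\textit{Canadian Journal of Mathematics} 6, 80--91.

\bibitem[von Schemde(2005)]{vonSchemde2005}
von Schemde, A. (2005).
\textit{Index and Stability in Bimatrix Games}. Springer, Berlin.

\bibitem[von Stengel(1999)]{vS1999}
von Stengel, B. (1999).
New maximal numbers of equilibria in bimatrix games.
\textit{Discrete and Computational Geometry} 21, 557--568.

\bibitem[Wendel(1962)]{Wendel1962}
Wendel, J.~G. (1962).
A problem in geometric probability.
\textit{Mathematica Scandinavica} 11, 109--111.

\end{thebibliography}

\end{document}
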